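# How many independence tests can a DAG answer freely? A Turán theorem for d-separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG on $n$ variables predicts the outcomes of conditional independence tests. We ask how the VC dimension of these predictors depends on the number $k$ of variables that a test may condition on.

Call an edge *testable* if, once it is deleted, at most $k$ nodes suffice to d-separate its endpoints. We show that the VC dimension equals, up to $o(n^2)$, the largest number of edges in a DAG whose edges are all testable. We bound this number by an analogue of Mantel's theorem. As a result, the VC dimension is asymptotically $n^2/4$ for every $k=o(n)$, at most $(2n+k)^2/16$ in general, and $kn-k^2/2$ for $k\ge 2n/3$. The general bound is attained for infinitely many ratios $k/n$.

We also show that there are $2^{(1/4+o(1))n^2}$ $k$-Markov equivalence classes for $k=o(n)$. If instead $k/n$ tends to a limit in $(0,1)$, the VC dimension is smaller than the logarithm of the number of classes by a constant factor.

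## 1 Introduction

A causal hypothesis can be checked without interventions if it makes predictions about variables that have not yet been observed together. Janzing, Faller and Vankadara (2023) turn this observation into a learning problem. Inputs are tuples of variables, labels are outcomes of statistical tests, and each DAG is a classifier. The number of data sets needed to trust a DAG is then governed by a VC dimension.

For their main example, conditional independences predicted by arbitrary DAGs, they bound this dimension by $\binom n2+n\log_2 n$. The proof counts DAGs, and they leave open whether one can get below the logarithm of the number of classifiers.

### 1.1 Why the order of the tests?

Counting DAGs ignores the restriction that motivates the scenario: each data set contains only some of the variables. Data sets with $k+2$ variables allow us to condition on at most $k$ of them. It is therefore natural to ask how much of the capacity of DAGs is visible to such tests.

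**Example 1 (two ways to shatter tests).** Consider $X\to Z\leftarrow Y$. Deleting either edge makes its endpoints independent, so the four subgraphs shatter two marginal tests. If we add $X\to Y$, this argument requires conditioning.

Nevertheless, all three marginal tests are shattered. The empty graph, a single edge, a collider and a chain produce zero, one, two and three dependences, respectively.

Our main result says that, to leading order, nothing beats the first method, in which each test reads one edge of a fixed DAG.

### 1.2 Our contributions

(a) We bound the number of edges of a DAG whose edges are all testable. The bound is exact for $k=0$, for $k\ge 2n/3$, and under a divisibility condition (Section 3).

(b) We show that every DAG agrees with such a DAG on all tests of order at most $k$. We then prove that the VC dimension equals the extremal number of edges up to $o(n^2)$, uniformly in $k$ (Section 4).

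(c) We compare the VC dimension with the number of distinct classifiers. Counting is asymptotically tight for $k=o(n)$, but loses a constant factor whenever $k/n$ tends to a limit in $(0,1)$ (Section 5).

We do not solve the extremal problem for every ratio $k/n<2/3$. There, the upper and lower bounds can differ by up to $n^2/46+O(n)$.

### 1.3 Related work

The learning scenario and the counting bound go back to Janzing (2018). We know of no bound on the leading term that improves on theirs for $k\ge1$.

Equivalence of DAGs under tests of bounded order is studied by Wienöbst and Liśkiewicz (2020) and by Kocaoglu (2023), whose term *$k$-Markov equivalence* we adopt. Kocaoglu represents a class by joining all pairs that cannot be separated. Our representative is instead a DAG in which every edge is needed. For $k=0$, Textor et al. (2015) relate the classes to posets of height one, which yields the exponent $n^2/4$ in that case. Schmid and Sly (2022) study the number of ordinary Markov equivalence classes. How many tests an algorithm needs to identify a class is a different question (Franquesa Monés et al., 2026).

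Our tools come from extremal combinatorics. Section 3 is modelled on the theorem of Mantel (1907), and its proof uses stresses as in rigidity theory (Kalai, 1987; Singer and Cucuringu, 2010). The passage from an extremal number to a count follows the pattern of Erdős et al. (1986). We implement it with the container idea (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015), and we recover colourings from a small sample as in Goldreich et al. (1998).

## 2 The formal setting

DAGs have node set $[n]=\{1,\dots,n\}$, and $e(G)$ is the number of edges. Each node counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members.

### 2.1 Tests of bounded order

**Definition 1 (capacity at order $k$).** A *test* $(x,y\mid S)$ consists of a set $S$ and distinct nodes $x,y\notin S$. Its *order* is $|S|$. A DAG predicts independence if and only if $S$ d-separates $x$ and $y$.

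We write $h(n,k)$ for the VC dimension of all DAGs as classifiers on tests of order at most $k$. We write $N(n,k)$ for the number of distinct such classifiers, that is, of $k$-Markov equivalence classes.

We use two standard descriptions of d-separation. A walk, which may repeat nodes and edges, is *$S$-open* if its colliders are in $S$ and all its other nodes, including the endpoints, are outside $S$. Every node on such a walk is an ancestor of an endpoint or of $S$. Each of the following is equivalent to $S$ d-separating $x$ and $y$.

- **(W)** There is no $S$-open walk from $x$ to $y$ (Shachter, 1998).
- **(C)** Some ancestral set containing $S\cup\{x,y\}$ can be coloured red and blue so that $x$ is red, $y$ is blue, and every edge in the set whose tail is outside $S$ is monochromatic. This restates the pruning criterion of Darwiche (2009, Chapter 4).

### 2.2 Testable edges

**Definition 2 (testable DAG).** An edge $a\to b$ is *$k$-testable* if, after its deletion, some set of at most $k$ nodes d-separates $a$ and $b$. A DAG is $k$-testable if all its edges are. Let $\mathrm{ex}(n,k)$ be the largest number of edges of a $k$-testable DAG on $n$ nodes.

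**Lemma 1 (shattering and blowing up).** *We have $h(n,k)\ge \mathrm{ex}(n,k)$. Moreover, for every integer $j\ge1$,*
$$\mathrm{ex}\big(jn,\,j(k+1)\big)\ge j^2\,\mathrm{ex}(n,k).$$

*Proof.* Take an extremal DAG and, for each edge, a test that witnesses its testability. Deleting edges preserves d-separation. A subgraph therefore predicts dependence for such a test exactly when it contains the corresponding edge, so these tests are shattered.

Now replace each node by $j$ non-adjacent copies and each edge by $j^2$ edges. Let $a'\to b'$ be a copy of an edge $a\to b$ with witness $S$. Among the ancestors of $b'$, condition on the copies of $S$ and on the other copies of $a$. The colouring in (C) lifts to these ancestors and shows that $a'\to b'$ is testable. ∎

**Example 2 (complete blocks with common children).** Split $t$ nodes into blocks of size $s$ and one remaining block of size $r<s$. Put a complete DAG on each block, and make all $t$ nodes parents of each of the other $n-t$ nodes. The resulting DAG $D_{t,s}$ has
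$$e(D_{t,s})=t(n-t)+\frac{t(s-1)-r(s-r)}2 \tag{1}$$
edges.

Let $G$ be a subgraph that lacks an edge $a\to b$ of $D_{t,s}$, and let $Q$ be the block of $a$. Then $\mathrm{pa}_G(b)\cap Q$ d-separates $a$ and $b$ in $G$. For $b\in Q$ this is the local Markov property. Otherwise, colour $Q$ red, and colour $b$ and the other blocks blue. In particular, $D_{t,k+1}$ is $k$-testable.

## 3 A Turán problem for d-separation

Define
$$U(n,k):=\max_{1\le t\le n}\Big\{t(n-t)+\frac t2\min(k,t-1)\Big\}\ \le\ \frac{(2n+k)^2}{16}.$$

**Theorem 1 (edges of testable DAGs).** *For all $n$ and $k$,*
$$U(n,k)-\frac{(k+1)^2}{8}\le \mathrm{ex}(n,k)\le U(n,k).$$
*The upper bound is attained if some maximizing $t$ is a multiple of $k+1$. In particular, $\mathrm{ex}(n,0)=\lfloor n^2/4\rfloor$, and*
$$\mathrm{ex}(n,k)=\binom n2-\binom{n-k-1}2\qquad\text{for } 2n/3\le k\le n-2 .$$

*Proof.* The lower bound and the condition for equality follow from (1) with $s=k+1$. For $k\ge 2n/3$ the maximum is attained at $t=k+1$, which gives the last formula.

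For the upper bound, let $G$ be $k$-testable with maximal in-degree $t\ge1$. Fix a topological order, let $b$ be the first node with $t$ parents, and put $T=\mathrm{pa}(b)$. Nodes in $T$ then have at most $t-1$ parents.

**A space of edge weights.** Choose vectors $x_v\in\mathbb R^T$ for $v\in[n]$, any $t$ of which are linearly independent, such that $(x_a)_{a\in T}$ is the standard basis. Given weights $\omega_{uv}=\omega_{vu}$ on the edges of $G$, define
$$f_v:=\sum_{u\text{ adjacent to }v}\omega_{uv}\,x_u .$$
Let $\Omega$ be the space of weights with $f_v=0$ for all $v\notin T$. Counting equations gives
$$\dim\Omega\ge e(G)-t(n-t). \tag{2}$$
For $\omega\in\Omega$, the $t\times t$ matrix
$$B(\omega):=\sum_v x_vf_v^{\top}=\sum_{u,v}\omega_{uv}\,x_vx_u^{\top}$$
is symmetric, and its rows are the vectors $f_a$ with $a\in T$.

**The off-diagonal entries determine $\omega$.** Suppose that $B(\omega)$ is diagonal and $\omega\ne0$. Let $v$ be the last node with a non-zero incoming weight. Then $f_v$ is a non-trivial combination of the vectors of the parents of $v$. If $v\notin T$, this contradicts $f_v=0$. If $v\in T$, then $f_v$ is a multiple of $x_v$, which again gives a dependence among at most $t$ of the vectors.

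Let $A$ be the set of ancestors of $T$. Its complement is closed under taking children. Applying the same argument to the last such $v$ outside $A$ shows that every $\omega\in\Omega$ is supported on edges inside $A$.

**Each row has few degrees of freedom.** We claim that the off-diagonal part of row $a$ ranges over a space of dimension at most $\min(k,t-1)$. We may assume $k<t-1$.

Let $S$ witness the testability of $a\to b$, and take a colouring as in (C). Let $Z$ be the set of red nodes in $A\setminus S$. Then $Z\cap T=\{a\}$, and all neighbours of $Z$ in $A$ lie in $Z\cup S$. Hence
$$x_af_a^\top=\sum_{v\in Z}x_vf_v^\top=\sum_{u,v\in Z}\omega_{uv}\,x_vx_u^\top+\sum_{v\in Z,\ u\in S}\omega_{uv}\,x_vx_u^\top .$$
Let $\pi$ be the orthogonal projection with kernel $\mathrm{span}\{x_u:u\in S\}$. Multiplying by $\pi$ on both sides removes the last sum, so $(\pi x_a)(\pi f_a)^\top$ is symmetric. Since $\pi x_a\neq0$, the vector $\pi f_a$ is a multiple of $\pi x_a$. Thus $f_a\in\mathrm{span}\{x_u: u\in S\cup\{a\}\}$, which proves the claim.

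**Conclusion.** Choose $\dim\Omega$ unordered off-diagonal positions whose entries are linearly independent functionals on $\Omega$. They form a graph on $T$ with maximal degree at most $\min(k,t-1)$. Therefore $\dim\Omega\le t\min(k,t-1)/2$, and (2) completes the proof. ∎

**Remark 1 (blocks are not always optimal).** Take a complete DAG on $\{1,2,3,4\}$ and add nodes $5,6,7$ with parent sets $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Every Markov blanket has at most four elements. Adding five common children of all seven nodes gives a $4$-testable DAG with $12$ nodes and $47$ edges. Example 2 reaches only $46$ edges.

## 4 Capacity of DAGs for tests of bounded order

### 4.1 A normal form

Fix a family $\mathcal S$ of conditioning sets, and consider DAGs with topological order $1,\dots,n$. Write $S_{<b}=S\cap[b-1]$.

**Definition 3 (pool).** For $S\subseteq[b-1]$ and $a\in[b-1]\setminus S$, the *pool* $R=R_b(a,S)$ is the set of nodes in $[b-1]$ that are joined to $a$ by an $S$-open walk, including $a$ itself.

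A pool depends only on the DAG induced on $[b-1]$. The following facts are obtained by extending or shortening open walks. Children and descendants are taken in $[b-1]$.

- **(P0)** The nodes $a$ and $b$ are d-connected given $S$ if and only if $R$ meets $\mathrm{pa}(b)$.
- **(P1)** Children of nodes in $R$ lie in $R\cup S$.
- **(P2)** We have $\mathrm{pa}(v)\subseteq R\cup S$ if $v=a$, or if $v\in S$ has a parent in $R$, or if $v\in R$ has a descendant in $S$. In the last case, even $R_b(v,S)\subseteq R$.
- **(P3)** If $v\in R$ has no parent in $R$, then $\mathrm{pa}(v)\subseteq S$.

For the last case of (P2), join two walks at $v$ by a detour down to the first node of $S$ and back. For (P3), a walk to $v$ cannot end with an edge into $v$, so it could be extended to any parent outside $S$.

The *table* of a DAG lists its predictions for all tests $(a,b\mid S_{<b})$ with $S\in\mathcal S$, $a<b$ and $a\notin S$. The entries with a given $b$ form *row* $b$.

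**Lemma 2 (tables determine predictions).** *The rows before $b$ determine all pools $R_b(a,S_{<b})$ with $S\in\mathcal S$. The whole table determines all predictions whose conditioning set is in $\mathcal S$.*

*Proof.* Let $x<y$ be outside $S$. The prediction for $(x,y\mid S_{<y})$ is an entry of row $y$. We add the remaining elements $c$ of $S$ in increasing order. Open walks given $S_{<c}\cup\{c\}$ stay in $[c]$, where $c$ has no children.

Cut such a walk at its first and last visit to $c$. This shows that $x$ and $y$ are d-connected given $S_{<c}\cup\{c\}$ only if, given $S_{<c}$, they are d-connected to each other or both are d-connected to $c$. The converse follows by concatenation. Each step therefore needs only row $c$. ∎

**Definition 4 (probe).** A *probe* for $b$ is a pair $(a,S')$ with $a<b$ and $a\notin S'$, where for some $S\in\mathcal S$ either $S'=S_{<b}$ or $S'=S_{<b}\setminus\mathrm{De}(a)$. Here $\mathrm{De}(a)$ is the set of descendants of $a$. A DAG is *normal* if every edge $a\to b$ has a probe with
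$$R_b(a,S')\cap\mathrm{pa}(b)=\{a\}.$$

**Lemma 3 (normal form).** *Every table is the table of a normal DAG. In particular, every $k$-Markov equivalence class contains a $k$-testable DAG.*

*Proof.* Given a DAG, we choose new parent sets for $b=1,\dots,n$ in turn. Suppose that the rows before $b$ have been reproduced. By Lemma 2, the pools $R_b(x,S_{<b})$ are unchanged.

Call such a pool *positive* if it meets the old parent set of $b$, and *negative* otherwise. Let $W$ be the union of the negative pools. From each positive pool select its smallest element outside $W$. As the new $\mathrm{pa}(b)$, take an inclusion-minimal set of selected nodes that meets all positive pools. By (P0), this reproduces row $b$.

We now work in the new DAG and find a probe for each $a\in\mathrm{pa}(b)$. By minimality, some pool $R=R_b(x,S_{<b})$ satisfies $R\cap\mathrm{pa}(b)=\{a\}$. If $a$ has a descendant in $S_{<b}$, then $(a,S_{<b})$ is the required probe by (P2).

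Otherwise, (P1) shows that all descendants of $a$ in $[b-1]$ lie in $R$. Thus no other parent of $b$ descends from $a$. Consider a pool from which $a$ was selected. If it contains no parent of $a$, we apply (P3). If it contains a parent $p$, then $p\in W$, because $p<a$. Hence there is a set $S^*\in\mathcal S$ for which one of the following holds.

1. $\mathrm{pa}(a)\subseteq S^*$.
2. A negative pool $R^*=R_b(x^*,S^*_{<b})$ contains a parent $p$ of $a$. Since $a\notin W$, (P1) then gives $a\in S^*$.

Put $S'=S^*_{<b}\setminus\mathrm{De}(a)$. Suppose that an $S'$-open walk leads from $a$ to another parent $w$ of $b$. We may assume that it visits $a$ only once. Its nodes are ancestors of $a$, $w$ or $S'$, so it contains no proper descendant of $a$. It therefore starts with an edge $a\leftarrow p'$ with $p'\notin S^*$.

This is impossible in case 1. In case 2, we append the walk to an open walk $x^*\cdots p$ followed by $p\to a$. The result is $S^*_{<b}$-open, so $w\in R^*\subseteq W$, a contradiction. Thus $(a,S')$ is the required probe.

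For the last assertion, let $\mathcal S$ consist of all sets of size at most $k$, and use (P0) and Lemma 2. ∎

### 4.2 VC dimension

Lemma 3 alone does not bound the capacity, since it does not say how many normal DAGs there are. The next theorem shows that one bit per edge of an extremal DAG suffices, provided that the number of tests is subexponential.

**Theorem 2 (number of predictions).** *Consider $M\ge1$ tests of order at most $k$, and put $\ell=\lceil\log_2(2nM)\rceil$. The binary logarithm of the number of ways in which DAGs label these tests is at most*
$$\mathrm{ex}(n,k)+O\big(n^2(\ell/n)^{1/288}\big),$$
*where the implied constant is absolute.*

The proof is given in Appendix A. To state the consequences, define
$$u(\alpha):=\begin{cases}(2+\alpha)^2/16,&0\le\alpha\le2/3,\\[2pt] \alpha-\alpha^2/2,&2/3\le\alpha\le1,\end{cases}$$
so that $U(n,k)=u(k/n)\,n^2+O(n)$ for $k\le n$.

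**Theorem 3 (VC dimension at order $k$).** *Uniformly in $k$,*
$$\mathrm{ex}(n,k)\le h(n,k)\le \mathrm{ex}(n,k)+O\big(n^{2-1/300}\big).$$
*If $k/n\to\alpha\in[0,1]$, then*
$$u(\alpha)-\min\Big\{\frac{\alpha^2}8,\frac1{46}\Big\}-o(1)\le\frac{h(n,k)}{n^2}\le u(\alpha)+o(1).$$
*Moreover, $h(n,k)/n^2\to u(\alpha)$ for $\alpha=0$, for $\alpha\ge2/3$, and for $\alpha=2/(4q-1)$ with $q$ a positive integer.*

*Proof.* There are at most $2^{n^2}$ DAGs, so a shattered set has at most $n^2$ tests. Theorem 2 applies to it with $\ell=O(\log n)$. Together with Lemma 1, this gives the first statement.

Theorem 1 now yields the upper bound $u(\alpha)$, the lower bound $u(\alpha)-\alpha^2/8$, and the limits for $\alpha=0$ and $\alpha\ge2/3$. For $\alpha=2/(4q-1)$, take $t=q(k+1)$ in (1).

It remains to check the constant $1/46$.

- For $\alpha\le1/3$, we have $\alpha^2/8\le1/72$.
- For $1/3\le\alpha\le1/2$, the choice $t=n-k$ leaves the gap $-\frac14+\frac54\alpha-\frac{23}{16}\alpha^2\le\frac1{46}$.
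- For $1/2\le\alpha\le2/3$, the choice $t=k+1$ leaves the gap $(2-3\alpha)^2/16\le1/64$. ∎

## 5 Revisiting the counting bound

We can now say when the VC dimension falls below the logarithm of the number of classifiers.

**Theorem 4 (VC dimension versus number of classifiers).**

*(a) If $k=o(n)$, then $h(n,k)$ and $\log_2N(n,k)$ both equal $(1/4+o(1))\,n^2$.*

*(b) If $k/n\to\alpha\in(0,1)$, then $\limsup h(n,k)/\log_2N(n,k)<1$.*

*Proof.* (a) There are $2^{o(n)}$ tests of order at most $k$. Apply Theorem 2 to all of them, and use Theorem 1 and $\mathrm{ex}(n,k)\le h(n,k)\le\log_2N(n,k)$.

(b) Consider the subgraphs of $D_{t,2k+1}$ in which every node has at most $k$ parents in each block. By Example 2, the endpoints of each missing edge can be separated by at most $k$ nodes. Distinct such subgraphs are therefore distinct classifiers. For each node and block, at least half of the possible parent sets are allowed. Since the number of blocks is bounded,
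$$\log_2N(n,k)\ge\max_t e(D_{t,2k+1})-O(n).$$
For $\alpha\le1/3$, the right side is at least $(u(2\alpha)-\alpha^2/2-o(1))\,n^2$, and
$$u(2\alpha)-\frac{\alpha^2}2-u(\alpha)=\frac\alpha4-\frac{5\alpha^2}{16}>0 .$$
For $\alpha\ge1/3$, it is $(u(\min\{2\alpha,1\})-o(1))\,n^2$, and $u$ is strictly increasing. Theorem 3 gives the claim in both cases. ∎

For instance, at $k=\lfloor n/2\rfloor$ there are already $2^{(1/2-o(1))n^2}$ classifiers, whereas the VC dimension is at most $(25/64+o(1))\,n^2$.

**What low-order tests reveal.** Describing a DAG takes about $n^2/2$ bits. By part (a), all tests of order $o(n)$ together reveal at most half of these bits, asymptotically. The same maximum is already reached by marginal tests.

**The role of causal sufficiency.** If hidden variables are allowed, every pair can be given its own confounder, and all $\binom n2$ marginal tests are shattered. For tests of order $o(n)$, the reduction to $n^2/4$ thus depends on the absence of hidden common causes.

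## 6 Conclusions

The capacity of DAGs as predictors of conditional independences is, to leading order, an extremal number of edges. It depends on the order of the tests only once that order is proportional to the number of variables. For lower orders, the VC dimension entering the generalization bound of Janzing et al. (2023) is asymptotically half of their estimate, and cannot be reduced further without restricting the DAGs.

Two limitations remain. The error term in Theorem 3 is too large to give numerical improvements for realistic $n$. Furthermore, the leading constant of $\mathrm{ex}(n,k)$ is open for most ratios $k/n$ below $2/3$.

## References

- J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 2015.
- A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.
- P. Erdős, P. Frankl and V. Rödl. The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent. *Graphs Combin.* 2, 1986.
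- M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45, 1998.
- D. Janzing. Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206, 2018.
- D. Janzing, P. M. Faller and L. C. Vankadara. Reinterpreting causal discovery as the task of predicting unobserved joint statistics. arXiv:2305.06894, 2023.
- G. Kalai. Rigidity and the lower bound theorem 1. *Invent. Math.* 88, 1987.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.
- M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028, 2023.
- W. Mantel. Problem 28. *Wiskundige Opgaven* 10, 1907.
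- D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.* 201, 2015.
- D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.
- R. Shachter. Bayes-Ball: the rational pastime. *Proceedings of UAI*, 1998.
- A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31, 2010.
- J. Textor, A. Idelberger and M. Liśkiewicz. Learning from pairwise marginal independencies. arXiv:1508.00280, 2015.
- M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. arXiv:2010.02675, 2020.

## Appendix A

Here we prove Theorem 2. We encode each normal DAG by a short description of a graph $\Gamma$, followed by one bit for each edge of $\Gamma$. We then bound $e(\Gamma)$ by showing that most small induced subgraphs of $\Gamma$ are testable.

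*Proof of Theorem 2.* Let $\mathcal S$ be the family of conditioning sets of the given tests, and put
$$\varepsilon=(\ell/n)^{1/3},\qquad \gamma=\varepsilon^{1/4},\qquad m=\lfloor\gamma^{-1/4}\rfloor .$$
We may assume that $\varepsilon$ is below a small absolute constant, since the claim is otherwise trivial. The permitted error is then of order $n^2m^{-1/6}$.

Specifying a topological order costs $O(n\log n)$ bits. By Lemmas 2 and 3, it suffices to count normal DAGs $G$ with order $1,\dots,n$. We identify a pair $u<v$ with the edge $u\to v$. We will use that a subset of density $O(\varepsilon)$ in a known set of size $L$ can be described with $O(\sqrt\varepsilon L)$ bits.

**Step 1: candidate parents.** Fix $b$ and start with $C=[b-1]$. Suppose that some probe $(a,S')$ has a pool $R$ such that $R\setminus\{a\}$ avoids $\mathrm{pa}(b)$ and contains more than $\varepsilon n$ elements of $C$. Then record the probe and remove $R\setminus\{a\}$ from $C$. Repeat as long as possible, which takes at most $1/\varepsilon$ rounds. For the final $C$, define
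$$T_b:=\big\{a\in C:\ |(R_b(a,S')\setminus\{a\})\cap C|\le\varepsilon n\text{ for some probe }(a,S')\big\}.$$
Normality gives $\mathrm{pa}(b)\subseteq T_b$.

A probe is named by $a$, a member of $\mathcal S$, and one bit. The records for all $b$ therefore take $O(n\ell/\varepsilon)=O(\varepsilon^2n^2)$ bits. These records and the restriction of $G$ to $[b-1]$ determine $T_b$.

**Step 2: colourings.** Keep $b$ fixed and write $T=T_b$. Let $A$ consist of $T$ and all nodes with more than $\varepsilon n+1$ descendants in $T$. Then $A\subseteq[b-1]$. Any edge that enters $A$ from outside ends in $T$, and there are at most $n(\varepsilon n+1)$ such edges.

For $a\in T$, take a probe $(a,S')$ as in the definition of $T_b$. Let $R$ be its pool and $S\in\mathcal S$ the set from which it arises. Define
$$S_a=S\setminus\{a\},\qquad E_a=(R\cap T)\setminus\{a\},$$
$$\Pi_a=\{u<v:\ u,v\in A\setminus E_a,\ u\notin S_a\}.$$
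Then $S'\subseteq S_a$, $|S_a|\le k$ and $|E_a|\le\varepsilon n$.

Colour a node red if it lies in $R$, or if it lies in $S'$ and has a parent in $R$. Colour all other nodes blue. Thus $a$ is red and $T\setminus(S_a\cup E_a\cup\{a\})$ is blue.

*Every edge $u\to v$ of $G$ in $\Pi_a$ is monochromatic.* If $u$ is red, then $u\in R$, and $v$ is red by (P1). Conversely, suppose that $v$ is red. Then $v\in S'$, or $v=a$, or $v\in R\cap(A\setminus T)$. In the last case, $v$ has a descendant in $T\setminus R$, and hence one in $S'$ by (P1). In all three cases, (P2) gives $u\in R$.

**Step 3: a short description that respects the colourings.** Consider all neighbourhoods of size at least $\varepsilon^2n$ in the undirected graphs $G\cap\Pi_a$ for $a\in T$. There are at most $n^2$ of them. A random choice shows that some set $X$ of $O(\varepsilon^{-2}\log n)$ nodes meets them all.

Record $T$, $A$, $X$ and all edges of $G$ at $X$. For each $a\in T$, also record $S_a$, $E_a$ and the colours on $X$. This takes $O(\sqrt\varepsilon\,n^2)$ bits.

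For each $a$, the record reveals the colour of $a$, of $T\setminus(S_a\cup E_a\cup\{a\})$, and of every node that has a neighbour in $X$ in the graph $G\cap\Pi_a$. Call the remaining nodes of $A\setminus E_a$ *quiet*. Let $Q_a$ be the set of pairs in $\Pi_a$ with a quiet end. By the choice of $X$, it contains at most $\varepsilon^2n^2$ edges of $G$.

We construct a graph $\Gamma_b$ from the record alone. Start with all pairs $u<v$ in $[n]$ and proceed as follows.

1. Remove all pairs that enter $A$ from outside.
2. For each $a$, remove the pairs in $\Pi_a$ whose ends have revealed and different colours.
3. While some $Q_a$ contains more than $\varepsilon n^2$ remaining pairs, remove the first such $Q_a$.

The second operation removes no edge of $G$, and the third is performed at most $1/\varepsilon$ times. Hence $|G\setminus\Gamma_b|=O(\varepsilon n^2)$. We add these edges to the record, which still has $O(\sqrt\varepsilon\,n^2)$ bits.

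Now recolour the quiet nodes red, separately for each $a$. Call the bichromatic pairs in $\Gamma_b\cap\Pi_a$ *bad for $(a,b)$*. Each of them joins a quiet node to a blue node. There are therefore at most $\varepsilon n^2$ bad pairs, and none contains $a$ or $b$.

**Step 4: the code.** We cannot afford the record of Step 3 for every $b$, but a few of them suffice. Let $\Gamma_*$ initially contain all pairs. While some $b$ satisfies $|\Gamma_*\setminus\Gamma_b|>\gamma n^2$, write down its record and replace $\Gamma_*$ by $\Gamma_*\cap\Gamma_b$.

There are at most $1/\gamma$ rounds, so this takes $O(\sqrt\varepsilon\,n^2/\gamma)=O(\gamma n^2)$ bits. These records determine $\Gamma_*$ and $G\setminus\Gamma_*$, and at the end
$$|\Gamma_*\setminus\Gamma_b|\le\gamma n^2\qquad\text{for all }b. \tag{3}$$

Define $\Gamma=\{a\to b\in\Gamma_*: a\in T_b\}$. We complete the code with the records of Step 1 and, in order of increasing $b$, one bit for each edge of $\Gamma$ that says whether it belongs to $G$.

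A decoder who knows $G$ on $[b-1]$ can compute $T_b$ and then recover $\mathrm{pa}(b)$. The code therefore determines $G$, and its length is $e(\Gamma)+O(\gamma n^2)$. It remains to bound $e(\Gamma)$.

**Step 5: most samples of $\Gamma$ are testable.** Let $Y$ be a uniformly random set of $m$ nodes, and put $k'=\lfloor km/n+m^{2/3}\rfloor$. With probability $1-O(1/m)$, the following hold for all $b\in Y$ and all $a\in T_b\cap Y$, where $A,S_a,E_a$ refer to this $b$.

- (i) The set $Y\setminus\{b\}$ contains no pair of $\Gamma_*\setminus\Gamma_b$.
- (ii) The set $Y$ avoids $E_a$ and contains no pair that is bad for $(a,b)$.
- (iii) $|S_a\cap A\cap Y|\le k'$.

To see this, condition on $b$, or on $a$ and $b$, and take union bounds. By (3), condition (i) fails with probability $O(m^3\gamma)$. Condition (ii) fails with probability $O(m^4\varepsilon)$. By Hoeffding's inequality for sampling without replacement, (iii) fails with probability at most $m^2\exp(-2m^{1/3})$.

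Assume (i)–(iii), and let $a\to b$ be an edge of the induced subgraph $\Gamma[Y]$. By (i) and $T_b\subseteq A$, the set $(A\cap Y)\cup\{b\}$ is ancestral in $\Gamma[Y]$. Use the colouring from the end of Step 3, and colour $b$ blue.

By (i) and (ii), all edges inside $A\cap Y$ with tail outside $S_a$ are monochromatic. All parents of $b$ in $\Gamma[Y]$, other than $a$, are blue or lie in $S_a$. Criterion (C) thus shows that $S_a\cap A\cap Y$ d-separates $a$ and $b$ once their edge is deleted. Hence $\Gamma[Y]$ is $k'$-testable.

Taking the expectation of $e(\Gamma[Y])$ gives
$$e(\Gamma)\le (n/m)^2\,\mathrm{ex}(m,k')+O(n^2/m). \tag{4}$$

**Step 6: back to $n$ nodes.** If $k<nm^{-1/6}$, then $k'=O(m^{5/6})$. Theorem 1 gives $\mathrm{ex}(m,k')\le m^2/4+O(m^{11/6})$, while $\mathrm{ex}(n,k)\ge\lfloor n^2/4\rfloor$.

If $k\ge nm^{-1/6}$, put $j=\lfloor k/(k'+1)\rfloor$. Then $jm\le n$ and $j=(1-O(m^{-1/6}))\,n/m$. Since $\mathrm{ex}$ is monotone in both arguments, Lemma 1 gives $\mathrm{ex}(n,k)\ge j^2\,\mathrm{ex}(m,k')$.

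In both cases, (4) yields
$$e(\Gamma)\le\mathrm{ex}(n,k)+O(n^2m^{-1/6}).$$
Every normal DAG therefore has a code of length at most $\mathrm{ex}(n,k)+O(n^2m^{-1/6})$, which proves the theorem. ∎
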